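\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Reg}{\text{\rm Reg}}

\begin{document}

\title{A Clipped Variant of Squint with a Separate Variance for Each Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Squint variant of \citet{luo2026} has $\epsilon$-quantile regret of order $\sqrt{V_T\ln((\ln T)/\epsilon)}$, where $V_T$ is a weighted variance over the experts and is common to all quantiles. We give an algorithm for which the weights in the variance are clipped at $2/(\epsilon N)$, where $N$ is the number of experts. Its bound has no $\ln\ln T$ term and the same leading constant, and the clipping level is optimal up to a constant factor. As a consequence, the regret is bounded in terms of the losses alone, through the experts who are not far behind the $\epsilon$-quantile. On a family of sequences with one noisy expert, our algorithm has constant quantile regret while the earlier variant suffers $\Omega(\sqrt{T/\ln T})$.
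\end{abstract}

\section{Expert Problem and Shared-Variance Squint}

There are $N$ experts and $T$ rounds. In round $t$ the learner picks $p_t\in\Delta_N$, sees a loss vector $\ell_t\in[0,1]^N$ chosen by an adversary, and pays $\inner{p_t,\ell_t}$. Write
\[
r_{t,i}=\inner{p_t,\ell_t}-\ell_{t,i},\qquad R_t=\sum_{s\le t}r_s,\qquad L_t=\sum_{s\le t}\ell_s .
\]
For $\epsilon\in\{1/N,2/N,\dots,1\}$, let $S_\epsilon$ be a set of $\epsilon N$ experts with the smallest values of $L_{T,i}$. The $\epsilon$-quantile regret \citep{chaudhuri2009} is
\[
\Reg_\epsilon=\min_{i\in S_\epsilon}R_{T,i}.
\]
Any other $\epsilon\geq 1/N$ is rounded down to $\lfloor\epsilon N\rfloor/N\ge\epsilon/2$.

\paragraph{Two Algorithms and Their Guarantees}
Let
\[
\Phi(R,V)=\int_0^{1/2}\frac{e^{\eta R-\eta^2V}-1}{\eta}\,d\eta .
\]
Squint \citep{koolen2015} plays $p_{t,i}\propto\partial_R\Phi(R_{t-1,i},V_{t-1,i})$, with one variance $V_{t,i}=\sum_{s\le t}r_{s,i}^2$ per expert. The variant of \citet{luo2026} replaces $V_{t,i}$ by a shared quantity $V_t$, defined by $V_0=0$ and
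\begin{equation}\label{eq:shared}
V_t=V_{t-1}+\sum_{i=1}^Nq_{t,i}r_{t,i}^2,\qquad q_{t,i}\propto-\partial_V\Phi(R_{t,i},V_t).
\end{equation}
Theorem~4 of \citet{luo2026} states that, for all $\epsilon$,
\begin{equation}\label{eq:luo}
\Reg_\epsilon\le\sqrt{2V_T}\left(1+\sqrt{2\ln\frac{\frac12+\ln(T+1)}{\epsilon}}\right)+5\ln\left(1+\frac{1+2\ln(T+1)}{\epsilon}\right).
\end{equation}
Squint satisfies the same bound with $V_T$ replaced by $\bar V_{T,\epsilon}$, the average of $V_{T,i}$ over $S_\epsilon$.

\citet{freund2026} prove a similar shared-variance bound for a version of NormalHedge, and announce a sharper one of order $\sqrt{(V_T+\ln N)\ln(1/\epsilon)}$. Their weights $q_t$ also come from the curvature of the potential; the choice $q_t=p_t$ is ruled out by \citet{marinov2021}. \citet{orabona2026} removes $\ln\ln T$ from the data-independent bound of Squint.

In a shared-variance bound, the same $V_T$ serves every quantile. A single noisy expert can then make $V_T$ nearly linear in $T$ and spoil the guarantee against the best quarter of the experts. Proposition~\ref{prop:sep} shows that this affects the actual regret as well as the bound.

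\section{A Clipped Variant of Squint}

The idea is to share the variance of an expert only while its weight is below a cap. An expert above the cap pays for its own variance, as in Squint. All dyadic caps are run together.

For $x\in\R$ and $\tau\ge0$, let $x_+=\max\{x,0\}$ and define
\[
\Psi(x,\tau)=\int_0^{1/16}\frac{\cosh(\eta x_+)e^{-\eta^2\tau}-1}{\eta^2}\,d\eta ,
\]
\[
G=\partial_x\Psi=\int_0^{1/16}\frac{\sinh(\eta x_+)e^{-\eta^2\tau}}{\eta}\,d\eta,
\qquad
H=-\partial_\tau\Psi=\int_0^{1/16}\cosh(\eta x_+)e^{-\eta^2\tau}\,d\eta .
\]
The function $G$ is continuous, vanishes for $x\le0$, and increases strictly to infinity for $x>0$. It is convex and nonincreasing in $\tau$. Also,
\begin{equation}\label{eq:floor}
\Psi(x,\tau)\ge-\int_0^\infty\frac{1-e^{-\eta^2\tau}}{\eta^2}\,d\eta=-\sqrt{\pi\tau}.
\end{equation}

The algorithm has levels $k=0,\dots,\lceil\log_2N\rceil$. Level $k$ has a coefficient $\theta_k=2^{-6-3k/5}$ and a clock $\tau^k_{t,i}$ for each expert, starting from $\tau^k_{0,i}=0$. After $t\ge0$ rounds, a line search finds the unique $\lambda_t$ for which
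\begin{equation}
p_{t+1,i}=\frac1N\sum_k\theta_k\,G(x_{t,i},\tau^k_{t,i}),\qquad x_{t,i}=R_{t,i}-\lambda_t,
\tag{clipped Squint}
\end{equation}
sums to one over $i$. This is the next prediction.

The clocks are updated as follows. Before round $t$, define the active set $A_t=\{i:x_{t-1,i}>-1\}$, which contains the support of $p_t$, and the distributions
\begin{equation}\label{eq:q}
q^k_{t,i}=\frac89\cdot\frac{H(x_{t-1,i},\tau^k_{t-1,i})}{\sum_jH(x_{t-1,j},\tau^k_{t-1,j})}+\frac1{9N}.
\end{equation}
Call expert $i$ \emph{heavy} at level $k$ in round $t$ if $q^k_{t,i}>2^k/N$, and \emph{light} otherwise. After seeing $\ell_t$, choose any \emph{center} $m_t\in[0,1]$, put $y_{t,i}=(m_t-\ell_{t,i})\one\{i\in A_t\}$, and set
\begin{equation}\label{eq:clock}
\tau^k_{t,i}=\tau^k_{t-1,i}+\frac58\Bigg(\sum_{j\text{ light}}q^k_{t,j}y_{t,j}^2+y_{t,i}^2\one\{i\text{ heavy}\}\Bigg).
\end{equation}
The variance in our bound is
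\begin{equation}\label{eq:V}
V_T(\epsilon)=\sum_{t=1}^Tv^k_t,\qquad
v^k_t=\sum_{i=1}^N\min\Big\{q^k_{t,i},\frac{2^k}N\Big\}\,y_{t,i}^2,\qquad k=\lceil\log_2(1/\epsilon)\rceil .
\end{equation}
For example, the center $m_t=\inner{p_t,\ell_t}$ gives
\[
V_T(\epsilon)\le\sum_{t=1}^T\sum_{i=1}^N\min\Big\{q^k_{t,i},\frac{2}{\epsilon N}\Big\}\,r_{t,i}^2 ,
\]
which has the form \eqref{eq:shared} with the weights clipped and not renormalized.

\paragraph{Analysis}
We first show that the clocks \eqref{eq:clock} pay for the second-order change of the potential.

\begin{lemma}\label{lem:step}
For every round $t$ and level $k$,
\[
\sum_{i}\Psi(x_{t-1,i}+m_t-\ell_{t,i},\tau^k_{t,i})
\le\sum_{i}\Big[\Psi(x_{t-1,i},\tau^k_{t-1,i})+G(x_{t-1,i},\tau^k_{t-1,i})(m_t-\ell_{t,i})\Big].
\]
\end{lemma}
\begin{proof}
Drop the indices $t$ and $k$. Write $x_i,\tau_i$ for the old values, $\tau_i'$ for the new clock, and $G_i,H_i$ for $G,H$ at $(x_i,\tau_i)$. Let
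\[
d=\tfrac58\sum_{j\text{ light}}q_jy_j^2\le 1,\qquad c_i=\tfrac59y_i^2\one\{i\text{ light}\}-d,\qquad\beta=0.93 .
\]
We claim that
\begin{equation}\label{eq:pointwise}
e^{\eta y_i-\eta^2(\tau_i'-\tau_i)}\le1+\eta y_i+\beta\eta^2c_i\qquad\text{for }|\eta|\le\tfrac1{16}.
\end{equation}
Put $a=\eta y_i$ and $b=\eta^2d$, so that $|a|\le\frac1{16}$ and $0\le b\le\frac1{256}$. In this range, Taylor expansion gives
\[
e^a\le1+a+0.511a^2,\qquad \ln(1+a)\ge a-\tfrac8{15}a^2,\qquad e^{-b}\le1-\tfrac{511}{512}b .
\]
Let $U=1+a+\frac59\beta a^2\one\{i\text{ light}\}$, and note that $U\ge\frac{15}{16}$. Since $\frac59\beta>0.511$ and $\frac58>\frac8{15}$, the left side of \eqref{eq:pointwise} is at most $Ue^{-b}$ for both light and heavy $i$. Now $Ue^{-b}\le U-\frac{15}{16}\cdot\frac{511}{512}b\le U-\beta b$, which proves the claim.

Checking the cases $x_i\ge0$, $-1<x_i<0$ and $x_i\le-1$ shows that $(x_i+m-\ell_i)_+\le|(x_i)_++y_i|$. Applying \eqref{eq:pointwise} to $\eta$ and $-\eta$ therefore gives
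\[
\cosh\big(\eta(x_i+m-\ell_i)_+\big)e^{-\eta^2(\tau'_i-\tau_i)}
\le\cosh(\eta(x_i)_+)(1+\beta\eta^2c_i)+\eta y_i\sinh(\eta(x_i)_+).
\]
Inserting this in the definition of $\Psi$ yields
\[
\Psi(x_i+m-\ell_i,\tau_i')\le\Psi(x_i,\tau_i)+G_iy_i+\beta H_ic_i .
\]
Here $G_iy_i=G_i(m-\ell_i)$, because $G_i=0$ outside the active set. Finally, $H_i/\sum_jH_j\le\frac98q_i$ and $\frac59\cdot\frac98=\frac58$, so $\sum_iH_ic_i\le0$.
\end{proof}

The total potential is
\[
F_t(\lambda)=\lambda+\frac1N\sum_k\theta_k\sum_i\Psi(R_{t,i}-\lambda,\tau^k_{t,i}).
\]
It is convex in $\lambda$, and the equation defining $\lambda_t$ is $F_t'(\lambda_t)=0$. Hence $\lambda_t$ minimizes $F_t$.

\begin{lemma}\label{lem:potential}
Clipped Squint satisfies $F_T(\lambda_T)\le F_{T-1}(\lambda_{T-1})\le\dots\le F_0(\lambda_0)\le0$.
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_{t-1}+\inner{p_t,\ell_t}-m_t$, so that $R_{t,i}-\lambda=x_{t-1,i}+m_t-\ell_{t,i}$. By Lemma~\ref{lem:step} and the definition of $p_t$,
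\[
F_t(\lambda_t)\le F_t(\lambda)\le F_{t-1}(\lambda_{t-1})+\inner{p_t,\ell_t}-m_t+\sum_ip_{t,i}(m_t-\ell_{t,i})=F_{t-1}(\lambda_{t-1}).
\]
Moreover, $F_0(\lambda_0)\le F_0(0)=0$.
\end{proof}

To invert $G$ we restrict its integral to a window of learning rates, following \citet{koolen2015}.

\begin{lemma}\label{lem:invert}
Let $M\ge e$ and $z=1+\sqrt{\ln M}$. If $G(x,\tau)\le M$, then $x\le\max\{2z\sqrt\tau,\,32z^2\}$.
\end{lemma}
\begin{proof}
Let $s=\max\{\sqrt\tau,16z\}$ and suppose that $x>2zs$. Substitute $w=\eta s$, and use $z\geq2$ and $\sinh u\ge e^u/3$ for $u\ge4$. This gives the contradiction
\[
G(x,\tau)\ge G(2zs,s^2)\ge\int_{z-1}^z\frac{e^{2zw-w^2}}{3z}\,dw\ge\frac{e^{z^2-1}}{3z}=M\,\frac{e^{2z-2}}{3z}>M. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda=3+\ln(1/\epsilon)$. For any choice of centers, clipped Squint satisfies
\[
\Reg_\epsilon\le\sqrt{V_T(\epsilon)}\,\big(3+2\sqrt\Lambda\big)+110\Lambda
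\]
simultaneously for all $T$ and $\epsilon$.
\end{theorem}
\begin{proof}
Let $V=V_T(\epsilon)$ and $k=\lceil\log_2(1/\epsilon)\rceil$. Let $\xi_T$ be the $\epsilon N$-th largest coordinate of $x_T$. Since $\Reg_\epsilon=\lambda_T+\xi_T$, it suffices to prove, for all $T\ge0$, that
\begin{equation}\label{eq:two}
\lambda_T\le\sqrt V\qquad\text{and}\qquad\xi_T\le\max\big\{\sqrt V(1.6+2\sqrt\Lambda),\,110\Lambda\big\}.
\end{equation}

Every weight in \eqref{eq:V} is at least $1/(9N)$. So at every level $j$, the update \eqref{eq:clock} gives
\[
\frac1N\sum_i\tau^j_{T,i}\le\frac58\cdot\frac{2^j}N\sum_{t,i}y_{t,i}^2\le\frac{45}8\,2^jV .
\]
Lemma~\ref{lem:potential}, inequality \eqref{eq:floor} and concavity of the square root now give the first bound:
\[
\lambda_T\le\sum_j\theta_j\sqrt{\tfrac{45\pi}8\,2^jV}\le\frac{\sqrt{45\pi/8}}{64\,(1-2^{-1/10})}\sqrt V\le\sqrt V .
\]

For the second bound, let $\bar\tau$ be the average of $\tau^k_{T,i}$ over $S_\epsilon$. Then
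\begin{equation}\label{eq:avg}
\bar\tau=\frac58\sum_t\Bigg(\sum_{i\text{ light}}q^k_{t,i}y_{t,i}^2+\sum_{i\in S_\epsilon\text{ heavy}}\frac{y_{t,i}^2}{\epsilon N}\Bigg)\le\frac58V,
\end{equation}
because a heavy expert has weight $2^k/N\ge1/(\epsilon N)$ in \eqref{eq:V}. The prediction $p_{T+1}$ sums to one, and $x_{T,i}\ge\xi_T$ on $S_\epsilon$. By monotonicity of $G$ and its convexity in $\tau$,
\[
1\ge\frac{\theta_k}N\sum_{i\in S_\epsilon}G(\xi_T,\tau^k_{T,i})\ge\epsilon\theta_k\,G\big(\xi_T,\tfrac58V\big).
\]
Since $2^k\le2/\epsilon$, we have $1/(\epsilon\theta_k)\le2^{6.6}\epsilon^{-8/5}\le e^{8\Lambda/5}$. Apply Lemma~\ref{lem:invert} with $z=1+\sqrt{8\Lambda/5}$. We have $2z\sqrt{5V/8}\le\sqrt V(1.6+2\sqrt\Lambda)$, and $32z^2\le110\Lambda$ because $\Lambda\ge3$.
\end{proof}

The leading constant is $2$, as in \eqref{eq:luo}. The lower-order constants are larger and have not been optimized. Theorem~\ref{thm:main} also yields a bound with one shared variance.

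\begin{corollary}\label{cor:shared}
Use the centers $m_t=\inner{p_t,\ell_t}$ and fix $\rho\in(0,1]$. There are $q_t\in\Delta_N$, determined before round $t$, such that for all $T$ and $\epsilon$,
\[
V_T(\epsilon)\le(1+\rho)\sum_{t=1}^T\sum_{i=1}^Nq_{t,i}r_{t,i}^2+\frac{2+\log_2(1/\epsilon)}\rho .
\]
\end{corollary}
\begin{proof}
Let $Z_t^k=2^{-k-1}\exp(\rho\sum_{s\le t}v^k_s)$, $Z_t=\sum_kZ^k_t$ and $q_t=\sum_k(Z^k_{t-1}/Z_{t-1})\,q^k_t$. We have $v^k_t\le\sum_iq^k_{t,i}r_{t,i}^2\le1$, and $e^{\rho v}\le1+(\rho+\rho^2)v$ for $v\in[0,1]$. Hence
\[
\ln(Z_t/Z_{t-1})\le(\rho+\rho^2)\sum_iq_{t,i}r_{t,i}^2 .
\]
Sum over $t$, and use $Z_0\le1$ and $Z_T\ge Z^k_T$.
\end{proof}

Thus we recover a guarantee of the form \eqref{eq:luo} with no explicit dependence on $T$ or $N$. As in the earlier works, the weights are produced by the algorithm, so this does not compare the variances of two algorithms sequence by sequence. The next section makes a comparison in terms of the losses alone.

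Several tools above come from earlier work. Sharing variance through curvature weights is due to \citet{luo2026} and \citet{freund2026}, and related weights appear in \citet{negrea2021}. The function $\Psi$ is a version, with bounded learning rates, of the potential of \citet{harvey2020}. That potential was applied to quantile regret by \citet{portella2022}, and \citet{zhang2024} used it to remove a logarithm from second-order bounds in unconstrained learning. The free center and the additive normalization follow \citet{chen2021}, whose bound involves $\sum_t(\ell_{t,i}-m_t)^2$ for the comparator $i$, summed over all rounds. Our additions are the clipping rule \eqref{eq:clock} and the combination of levels, under which the cost of all levels together is at most $\sqrt{V_T(\epsilon)}$ for every $\epsilon$.

\section{Consequences of Clipping}

\paragraph{A Bound in Terms of the Losses}
Fix $\epsilon$ and $D>0$. Call $i$ a \emph{contender} in round $t$ if $L_{t-1,i}$ exceeds the $\epsilon N$-th smallest coordinate of $L_{t-1}$ by at most $D$. Define
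\[
\sigma_t^2(\epsilon,D)=\max\Big\{\mathrm{Var}_{i\sim u}(\ell_{t,i}) : u\in\Delta_N\text{ is supported on the contenders},\ \max_iu_i\le\tfrac1{\epsilon N}\Big\}.
\]
This quantity does not depend on the learner. We call clipped Squint \emph{mean-centered} when $m_t$ is the unweighted average of $\ell_{t,i}$ over $i\in A_t$.

\begin{theorem}\label{thm:losses}
Mean-centered clipped Squint satisfies $\Reg_\epsilon\le D$ for all $T$, $\epsilon$ and $D$ such that
\[
D\ge150\Lambda\qquad\text{and}\qquad D^2\ge128\Lambda\sum_{t=1}^T\sigma_t^2(\epsilon,D).
\]
\end{theorem}
\begin{proof}
Let $n=\epsilon N$ and $k=\lceil\log_2(1/\epsilon)\rceil$. By \eqref{eq:two} and $\Lambda\geq3$, at any time $t$,
\begin{equation}\label{eq:induct}
V_t(\epsilon)\le\frac{D^2}{16\Lambda}\quad\Longrightarrow\quad\lambda_t\le\frac D4\ \text{ and }\ \xi_t\le\frac{3D}4 .
\end{equation}
It is therefore enough to show that $v^k_t\le8\sigma_t^2(\epsilon,D)$ for all $t\le T$. We use induction on $t$.

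If the claim holds before round $t$, then \eqref{eq:induct} applies at time $t-1$. Each $i\in A_t$ then trails the $n$-th best expert by $\xi_{t-1}-x_{t-1,i}<\frac34D+1\le D$, and so is a contender.

Let $\omega_i=\min\{q^k_{t,i},2^k/N\}\le2/n$, and let $\bar\omega$ be the average of $\omega_i$ over $A_t$. Put $\nu_i=(\omega_i+\bar\omega)/4$ on $A_t$ and $\nu_i=0$ elsewhere. For any $c\in\R$,
\begin{equation}\label{eq:center}
v^k_t\le2\sum_{i\in A_t}\omega_i(\ell_{t,i}-c)^2+2\bar\omega|A_t|(m_t-c)^2\le8\sum_i\nu_i(\ell_{t,i}-c)^2,
\end{equation}
where the second step is Jensen's inequality. The vector $\nu$ has entries at most $1/n$ and total mass at most $1/2$. There are at least $n$ contenders, so $\nu\le u$ for some $u$ allowed in the definition of $\sigma_t^2(\epsilon,D)$. Taking $c=\inner{u,\ell_t}$ completes the induction.
\end{proof}

For instance, suppose that in each round all but $\delta N$ of the losses lie in an interval of length $\sigma$. The interval and the exceptional experts may change from round to round. Then $\sigma_t^2(\epsilon,D)\le\sigma^2/4+\delta/\epsilon$, and
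\[
\Reg_\epsilon=O\Big(\sqrt{(\sigma^2+\delta/\epsilon)\,T\Lambda}+\Lambda\Big).
\]
Taking $c=\inner{p_t,\ell_t}$ in \eqref{eq:center} shows that the proof of Corollary~\ref{cor:shared} also applies to the mean-centered algorithm, with $4(1+\rho)$ in place of $1+\rho$. So one algorithm has both kinds of guarantee.

\paragraph{Separation from Shared Variance}
Let $N$ be a large multiple of $4$ and let $T=2N$. Split the experts into a set $I$ of size $N/2$, a set $J$ of size $N/2-1$, and one outlier $o$. Consider the following family of sequences. In the first $N$ rounds, $\ell_{t,o}\in\{0,1\}$ is arbitrary and all other losses are $1/2$. In the last $N$ rounds, the experts in $I$ have loss $0$ and all others have loss $1$.

\begin{proposition}\label{prop:sep}
Mean-centered clipped Squint has $\Reg_{1/4}=O(1)$ on every sequence of this family. The variant of \citet{luo2026} has $\Reg_{1/4}=\Omega(\sqrt{T/\ln T})$ on at least one of them.
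\end{proposition}
\begin{proof}
The experts in $J$ stop being contenders after at most $D+1$ rounds of the second phase. In every other round, all contenders except possibly $o$ have the same loss, so $\sigma_t^2(1/4,D)\le4/N$. Thus $\sum_t\sigma_t^2(1/4,D)\le(D+1)/4+8$, and Theorem~\ref{thm:losses} applies with a constant $D$.

Now run the variant of \citet{luo2026}, with the outlier's first $N$ losses given by fair coin flips. Let $Y$ be the regret to $I$ at time $N$, let $X=\sum_{t\le N}(\frac12-\ell_{t,o})$, and let $s=\sqrt{V_N}\le\sqrt N$. Then $\E Y=0$. The regret to the best expert at time $N$ is $Y+X_+$, which has mean $\Omega(\sqrt N)$. So \eqref{eq:luo} with $\epsilon=1/N$ forces
\begin{equation}\label{eq:large}
\E s=\Omega\big(\sqrt{N/\ln N}\big).
\end{equation}

In the second phase, the regret to $I$ is nondecreasing and moves from $Y$ to $\Reg_{1/4}$. Suppose that $s>0$ and $\Reg_{1/4}\le s$, and consider round $N+1+j$ with $0\le j\le s$. At its start, the regret to $I$ is some $R\le s$, the regret to $J$ is $R-j$, and the shared variance is some $V\ge s^2$. The weight of an expert in $J$ relative to one in $I$ is
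\[
\frac{\int_0^{1/2}e^{-\eta j}e^{\eta R-\eta^2V}d\eta}{\int_0^{1/2}e^{\eta R-\eta^2V}d\eta}
\ge\frac{\int_0^\infty e^{-\eta s}e^{\eta s-\eta^2s^2}d\eta}{\int_0^\infty e^{\eta s-\eta^2s^2}d\eta}
=\frac{\int_0^\infty e^{-w^2}dw}{\int_0^\infty e^{w-w^2}dw}.
\]
The inequality holds because $j\le s$ and because both $e^{-\eta s}$ and the density ratio $e^{\eta(R-s)-\eta^2(V-s^2)}\one\{\eta\le\frac12\}$ are nonincreasing in $\eta$. The learner therefore loses at least an absolute constant $c>0$ in each of these rounds, and $\Reg_{1/4}\ge Y+cs$.

Let $R^*$ be the largest value of $\Reg_{1/4}$ over the family. Then $R^*\ge Y$ always, and so $R^*\ge0$. On every sequence we have $s\le R^*$ or $cs\le R^*-Y$. In both cases, $cs\le cR^*+R^*-Y$. Taking expectations gives $R^*\ge\frac c{1+c}\E s$.
\end{proof}

The derivation of \eqref{eq:large} uses only the form of \eqref{eq:luo}. Hence no bound of that form with a single nondecreasing variance can certify $o(\sqrt{T/\ln T})$ on this family, whatever its algorithm and weights. This remains true without the $\ln\ln T$ term, and it covers both bounds of \citet{freund2026}.

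A small change makes the variance in Squint's bound large as well. Between the two phases, insert $N$ rounds in which $I$ has loss $1$ and all others have loss $0$, and double the length of the last phase. Any learner with sublinear regret has $R_{2N,i}\le-N/2$ for $i\in I$, so $\bar V_{T,1/4}\ge N/8$ by Cauchy--Schwarz. Equation \eqref{eq:large} is unaffected. There are only $O(D)$ rounds in which $I$ and $J$ are both contenders and have different losses, so Theorem~\ref{thm:losses} still gives $O(1)$.

\paragraph{Optimality of the Cap}
Let $N$ be even. Consider the sequences in which a fixed group of $\epsilon N$ experts has a common loss $g_t\in\{0,1\}$ and all other experts have loss $1/2$. The following trade-off is in the spirit of \citet{evendar2008}.

\begin{proposition}\label{prop:lower}
Fix $C>0$, let $\epsilon$ be small enough given $C$, and let $T$ be large enough given both. Any learner with $\Reg_{1/2}\le C\sqrt{\epsilon T}$ on all these sequences has $\Reg_\epsilon>\frac13\sqrt{T\ln(1/\epsilon)}$ on one of them.
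\end{proposition}
\begin{proof}
Let the $g_t$ be fair coin flips. Put $X=\sum_t(\frac12-g_t)$, $b=C\sqrt{\epsilon T}$ and $h=\frac13\sqrt{T\ln(1/\epsilon)}$. Let $Y$ be the learner's total loss minus $T/2$. Then $\E Y=0$, $Y=\Reg_{1/2}\le b$ and $\Reg_\epsilon\ge Y+X$.

If $\Reg_\epsilon\le h$ always, then $(X-h)_+\le b-Y$, and so $\E(X-h)_+\le b$. Divide by $\sqrt T$. By the central limit theorem and boundedness of second moments, the left side tends to
\[
\E\Big(\tfrac12Z-\tfrac13\sqrt{\ln(1/\epsilon)}\Big)_+=\epsilon^{2/9+o(1)},
\]
where $Z$ is standard normal and $o(1)$ refers to $\epsilon\to0$. For small $\epsilon$ this exceeds $C\sqrt\epsilon$, a contradiction.
\end{proof}

With the center $m_t=1/2$, any weights clipped at $\kappa/N$ give a variance of at most $\kappa\epsilon T/4$ on these sequences. The bound of Theorem~\ref{thm:main} at the quantile $1/2$ therefore implies the hypothesis of Proposition~\ref{prop:lower}. The conclusion then forces $\kappa=\Omega(1/\epsilon)$ at the quantile $\epsilon$. So no algorithm can satisfy Theorem~\ref{thm:main} with a cap of $o(1/(\epsilon N))$, or with $o(\sqrt\Lambda)$ in place of $\sqrt\Lambda$.

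\paragraph{Keeping the Original Variances}
Finally, clipping can be added to the two algorithms of Section~1 while retaining the exact recursion \eqref{eq:shared}. This version keeps the $\ln\ln T$ term, and we do not claim Theorem~\ref{thm:losses} for it.

Let $\Phi_0$ be $\Phi$ with upper limit $1/16$. Define $q_t^k$, $\tau^k_t$ and $V_T(\epsilon)$ by \eqref{eq:q}--\eqref{eq:V}, now with $x_t=R_t$, $y_t=r_t$ and $H=-\partial_V\Phi_0$. Compute $V_t$ by \eqref{eq:shared}. Play $p_{t+1,i}$ proportional to the derivative at $R=R_{t,i}$ of
\[
P_{t,i}(R)=\frac{\Phi(R,V_t)}4+\frac{\Phi(R,V_{t,i})}4+\sum_k\frac{\Phi_0(R,\tau^k_{t,i})}{2(k+1)(k+2)} .
\]

\begin{theorem}
Let $k=\lceil\log_2(1/\epsilon)\rceil$ and $z=1+\sqrt{\ln\big(2(k+1)(k+2)(1+\ln T)/\epsilon\big)}$. For all $T\ge1$ and $\epsilon$, this learner satisfies
\[
\Reg_\epsilon\le2z\sqrt{\min\{V_T,\ \bar V_{T,\epsilon},\ V_T(\epsilon)\}}+32z^2 .
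\]
\end{theorem}
\begin{proof}
Summed over $i$, each term of $P$ grows in one round by at most its linearization in $r_t$. For the first two terms, this is shown in the proofs of Lemmas~3 and~2 of \citet{luo2026}, using only $r_t\in[-1,1]^N$. For the others, integrate \eqref{eq:pointwise} and use $\sum_iH_ic_i\le0$ as in Lemma~\ref{lem:step}. The linear terms add up to zero by the choice of $p_t$, so $\sum_iP_{T,i}(R_{T,i})\le0$.

For $|R|\le T$ and clock values in $[0,2T]$, the integrands of $\Phi$ and $\Phi_0$ are at least $-\min\{1/\eta,2T\}$. Both functions are then at least $-B$, where $B=1+\ln T$.

We may assume that $x=\Reg_\epsilon$ is positive. Take any term of $P$, with coefficient $w$, function $\phi\in\{\Phi,\Phi_0\}$ and average clock $\bar\tau$ over $S_\epsilon$. The coefficients sum to at most one, and $\phi$ is increasing in $R$ and convex in the clock. Hence $w\epsilon\,(\phi(x,\bar\tau)+B)\le B$. Since $\sinh u\le e^u-1$ for $u\ge0$,
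\[
G(x,\bar\tau)\le\phi(x,\bar\tau)-\phi(0,\bar\tau)\le\frac B{w\epsilon}.
\]
Apply Lemma~\ref{lem:invert} to the first two terms and to level $k$, using \eqref{eq:avg} for the latter.
\end{proof}

\end{document}
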